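# From Shallow to Deep Multi-Task Learning: An Optimal Lifting Theorem through Saliency

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning (MTL) has a detailed theory for linear models, where related tasks have related weight vectors. Saliency-regularized MTL proposes to carry this over to nonlinear models by putting input gradients in place of weights. We prove that the substitution works for every linear method, and we determine its exact statistical price. Suppose a linear MTL algorithm, given $n_0$ examples from each of $T_0$ linearized tasks, estimates their gradients at one random input with mean squared error $\Delta$. Then the nonlinear tasks can be learned from ordinary labels with error $(1+k\Delta)/(k+1)+\eta$, once there are $Cn_0^k$ examples per task and $C(n_0T_0)^k$ in total. The constant depends only on $k$ and $\eta$. The inputs may follow any known Lipschitz image of a Gaussian, the tasks need only a bounded mean squared gradient, and the task relation may change arbitrarily with the input. The error and both exponents are optimal. A converse shows that, for Gaussian inputs, learning tasks jointly and learning their smoothed saliency maps jointly have polynomially related sample complexities. Finally, no such black-box reduction can run in polynomial time.

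**Keywords:** Multi-task Learning, Task Relation, Saliency, Sample Complexity

## 1 Introduction

*Multi-task learning* (MTL, [8]) uses relations among tasks to reduce the data each of them needs. *Shallow* MTL expresses these relations through linear weight vectors, which may form clusters [14], span a subspace [2], share a support [16] or vary smoothly on a graph [11]. In *deep* MTL the parameters are a poor guide, since very different networks can compute the same function. Bai and Zhao [3] observed that the weight vector of a linear model is its input gradient, or *saliency map*. Their method, SRDML, regularizes the saliency maps of nonlinear tasks as a shallow method would regularize weights.

This suggests a general principle: whatever helps linear tasks should help nonlinear tasks whose saliency maps are related in the same way. Three obstacles stand in the way of a proof. **(1) Saliency relations are local.** Two face attributes may both depend on the mouth, but the mouth moves from image to image. Clusters, subspaces and supports can differ at every input, and in high dimension no two training inputs are close. **(2) Saliency is not observed.** The learner receives only noisy labels, at different inputs for different tasks. **(3) Nonlinear tasks are expensive.** Learning one Lipschitz function of a $d$-dimensional Gaussian to squared error $\varepsilon$ takes $d^{\Theta(1/\varepsilon)}$ examples when $d$ is large [5]. A useful guarantee must remove $d$ from the cost per task.

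This paper proves the principle. First, we lift an arbitrary shallow learner to a nonlinear one:

$$
\underbrace{n_0\text{ examples per task},\ \ T_0\text{ tasks},\ \ \text{error }\Delta}_{\text{saliency maps at one input}}
\quad\Longrightarrow\quad
\underbrace{Cn_0^k\text{ examples per task},\ \ T_0^k\text{ tasks},\ \ \text{error }\tfrac{1+k\Delta}{k+1}+\eta}_{\text{entire functions}} .
$$

Second, we show that this trade-off is exact. Third, we prove a converse, so that saliency characterizes when tasks can be learned together. Finally, we derive nonlinear guarantees for the standard shallow models and for the SRDML penalty with an unknown, input-dependent task graph. The results concern sample complexity. The lifted learner is inefficient, and we prove that any black-box lifting must be.

## 2 Related Work

**Multi-task learning.** General bounds [4, 17, 24] fix a class of shared representations and a class of heads, and pay for the complexity of both. Sharper results are known for particular models, including halfspaces on a shared linear map [1], a shared subspace of a kernel space [18], and linear or single-index tasks in a shared subspace [7]. These analyses assume one representation valid for all inputs. To our knowledge, none reduces nonlinear MTL to linear MTL. For a single unstructured Lipschitz task, the benchmark is the minimax rate of Bizeul and Klartag [5].

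**Saliency and input gradients.** Bai and Zhao [3] note that equal gradients force equal functions up to a constant, and state a generalization bound for a graph penalty. Pukdee et al. [20] bound Rademacher complexities under gradient constraints for linear models and two-layer networks. Scarvelis and Solomon [21] make the Jacobian nuclear norm tractable in training. Eldan [9] uses the Gaussian width of a function's set of gradients to describe its Gibbs measure.

**Entropy and tensor sketching.** The closest precedent for our exponent is Talagrand's inequality for quadratic Gaussian chaos [23]. It bounds entropy by the fourth power of an expected supremum, where the linear case has the second power. We borrow the link between learning and covering [25], coding by sampling from a reference law [13], and Maurey's sampling argument [19]. Decoding one mode at a time comes from product codes [10] and compressed sensing of sparse tensors [12]. Our construction also arranges the *tasks* in a product, and it controls the decoding errors without loss in the leading constant.

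## 3 Proposed Method

We first define the two learning problems, then explain why they are connected, and then describe the lifted learner.

### 3.1 Problem Formulation

Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$. For a tuple $W=(w_1,\dots,w_T)$ of vectors, tensors or functions, write $\|W\|^2=\frac1T\sum_t|w_t|^2$, where $|\cdot|$ is the Euclidean, Frobenius or $L^2$ norm. Distances between tuples use this norm.

**Assumption 1.** The input law $\mu$ is known. It is the law of $\Phi(Z)$, where $Z$ is standard Gaussian in some finite dimension and $\Phi$ is a 1-Lipschitz map into $\mathbb R^d$. Each task belongs to the class $\mathcal F=\mathcal F(\mu)$ of locally Lipschitz, $\mu$-a.e. differentiable $f\in L^2(\mu)$ with

$$|\mathbb E_\mu f|\le1,\qquad \mathbb E_\mu|\nabla f|^2\le1 .$$

This covers the uniform law on $[0,1]^d$, every density $e^{-V}$ with $\nabla^2V\succeq I$ [6], and the features that a 1-Lipschitz network computes from such inputs. Other Lipschitz constants are absorbed by rescaling. Some condition on $\mu$ is necessary: on a disconnected support, unrelated tasks can all have zero saliency.

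In the *deep problem*, $F=(f_1,\dots,f_T)\in\mathcal F^T$ is unknown. For $t\le T$ and $i\le n$ we observe $x_{ti}\sim\mu$ and $y_{ti}=f_t(x_{ti})+\xi_{ti}$, where $\xi_{ti}\sim N(0,1)$ and all inputs and noises are independent. The error of an estimate is $\mathbb E\|\hat F-F\|^2$. All learners are measurable and may be randomized.

**Definition 1 (Shallow learner, Saliency risk).** A *shallow learner* $\mathcal A$ with budget $(n_0,T_0)$ estimates $W=(w_1,\dots,w_{T_0})$ from the linear regression data

$$\big(g_{ai},\ \langle w_a,g_{ai}\rangle+\xi_{ai}\big),\qquad a\le T_0,\quad i\le n_0,$$

with independent $g_{ai}\sim\gamma_d$ and $\xi_{ai}\sim N(0,1)$. It may also use, as side information, a point $x$ and a tuple $S$ of $T_0$ distinct task indices. Write $\operatorname{err}_{\mathcal A}(W;x,S)=\mathbb E\|\hat W-W\|^2$. For $T\ge T_0$, its *saliency risk* on $F$ is

$$\operatorname{Sal}_{\mathcal A}(F)=\mathbb E\,\operatorname{err}_{\mathcal A}\big(\nabla F_S(X);X,S\big).$$

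Here $X\sim\mu$, the tuple $S$ is uniform and independent of $X$, and $\nabla F_S(x)=(\nabla f_t(x))_{t\in S}$.

Thus $\operatorname{Sal}_{\mathcal A}(F)$ is the error that $\mathcal A$ would make on the tasks linearized at a random input. Our *goal* is to solve the deep problem whenever this number is small.

### 3.2 Motivations

**Key Merit 1: Saliency characterizes joint learnability.** Take $\mu=\gamma_d$ and define

$$\mathsf U_sf(x)=\mathbb E_Z f\big(e^{-s}x+\sqrt{1-e^{-2s}}\,Z\big).$$

Then $\nabla\mathsf U_sf$ is a version of the SmoothGrad map [22]. As in [4], draw the tasks independently from an unknown *environment*, that is, a distribution on $\mathcal F$. Fix any family of environments. Let $\mathsf{Deep}(n,T)$ be the minimax expected error of the deep problem over this family. Let $\mathsf{Shallow}_s(n,T)$ be the minimax expected error of a shallow learner with budget $(n,T)$ that is told $X$ and estimates $\nabla\mathsf U_sF(X)$.

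**Theorem 1 (Equivalence).** *For every integer $k\ge1$ and all $s,\eta\in(0,1)$ there are integers $C(k,\eta)$ and $C'(s,\eta)$ such that, for every $d$, every family of environments and all $n,T$,*

$$\mathsf{Deep}(Cn^k,T^k)\le 2\,\mathsf{Shallow}_s(n,T)+\frac2{k+1}+2s+\eta,$$

$$\mathsf{Shallow}_s(C'n,T)\le\frac1s\,\mathsf{Deep}(n,T)+\eta .$$

*Proof.* See Appendix A.3. ∎

So tasks can be learned to every fixed accuracy with polynomial budgets exactly when their smoothed saliency maps can, at every fixed smoothing level. The budgets $n$ and $T$ are controlled separately. This is a statistical counterpart of the equivalence between gradients and functions in [3].

**Key Merit 2: Local relations combine across inputs.** Consider quadratic tasks, with $\nabla f_t(x)=A_tx$ and $A_t$ symmetric. Place $T_0^2$ tasks on a square grid. Give row $a$ Gaussian vectors $g_{a1},\dots,g_{am}$, and give column $b$ Gaussian vectors $g'_{b1},\dots,g'_{bm}$, where $m\approx n_0$. For the task at $(a,b)$, record the $m^2$ numbers $g_{ai}^\top A_tg'_{bi'}$.

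Along row $a$, the vectors $A_tg_{ai}$ are the saliency maps of $T_0$ tasks at a common input, each measured $m$ times. The shallow learner recovers them. We then know $g_{ai}^\top A_tz$ for every $z$, so along each column it recovers $A_tz$. Hence about $n_0^2$ numbers per task determine all the tasks, even if the relation is different at every $z$. This short description is what makes learning from ordinary labels possible.

### 3.3 Objective Function

The following proposition extends the example to arbitrary tasks and arbitrary shallow learners.

**Proposition 1 (Compression).** *Let $k\ge1$, $\eta\in(0,1)$ and $T\ge T_0$. From $\mathcal A$ and $\mu$ alone one can construct a random finite list $\mathcal L$ of $T$-tuples of functions, all bounded by $C_1=C_1(k,\eta)$, such that*

$$\log|\mathcal L|\le C_1\big(Tn_0^k+(n_0T_0)^k\big)$$

*and, for every $F\in\mathcal F^T$,*

$$\mathbb E\operatorname{dist}(F,\mathcal L)^2\le\frac{1+k\operatorname{Sal}_{\mathcal A}(F)}{k+1}+\eta .$$

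The *lifted learner* draws this list and returns

$$\hat F\in\operatorname*{arg\,min}_{\Psi=(\psi_t)\in\mathcal L}\ \ \|\Psi\|^2-\frac2{nT}\sum_{t,i}y_{ti}\,\psi_t(x_{ti}).\tag{1}$$

It never observes a gradient.

## 4 Theoretical Analysis

We state the main bound, show that it is optimal, and apply it to existing frameworks. All proofs are in the appendix.

### 4.1 Generalization Error Bound

**Theorem 2 (Lifting).** *For every integer $k\ge1$ and every $\eta\in(0,1)$ there is $C=C(k,\eta)$ with the following property. Let Assumption 1 hold, let $\mathcal A$ be any shallow learner with budget $(n_0,T_0)$, and let $T\ge T_0$. If*

$$n\ge Cn_0^k\qquad\text{and}\qquad nT\ge C(n_0T_0)^k,$$

*then the lifted learner satisfies, for every $F\in\mathcal F^T$,*

$$\mathbb E\|\hat F-F\|^2\le\frac{1+k\operatorname{Sal}_{\mathcal A}(F)}{k+1}+\eta .\tag{2}$$

Three remarks on Theorem 2: **1).** The dimension enters only through the budget of $\mathcal A$. For fixed $k$, the constant is polynomial in $1/\eta$. **2).** No convexity or stability is required of $\mathcal A$, and its dependence on $x$ need not be continuous. **3).** The learner does not need to know $\operatorname{Sal}_{\mathcal A}(F)$. One learner satisfies (2) for all $F$.

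The theorem extends to the setting of [3], which has a learned backbone, saliency with respect to its features, and general losses. Let each task have input law $\mu$ and an arbitrary conditional label law. Let the losses take values in $[0,1]$ and be 1-Lipschitz in the prediction. Write $\mathcal E$ for the expected loss averaged over tasks.

**Corollary 1.** *Let $\mathcal H$ be a finite class of 1-Lipschitz backbones $h:\mathbb R^d\to\mathbb R^{d'}$, and let $\mathcal A$ act on $\mathbb R^{d'}$. Let $\mu_h$ be the law of $h(X)$, and let $\operatorname{Sal}^h_{\mathcal A}$ be the saliency risk under $\mu_h$. For all $n$ and $T\ge T_0$, some learner satisfies*

$$
\mathbb E\,\mathcal E(\hat F)\le\inf_{h\in\mathcal H,\ F\in\mathcal F(\mu_h)^T}\left\{\mathcal E(F\circ h)+\sqrt{\frac{1+k\operatorname{Sal}^h_{\mathcal A}(F)}{k+1}}\right\}+\eta+C(k,\eta)\sqrt{\frac{n_0^k}{n}+\frac{(n_0T_0)^k+\log|\mathcal H|}{nT}} .
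$$

The infimum balances prediction loss against a saliency penalty, and the heads may have any width and depth. The term $(n_0T_0)^k$ pays for what the heads have in common. The bound stated in [3] has no such term, but unrestricted heads require one: even identical linear heads on Gaussian features need $nT\gtrsim d'$.

### 4.2 Optimality

**Theorem 3 (Exact trade-off).** *Let $k\ge0$, $\eta\in(0,1)$, $\Delta\in[0,1]$ and $c=\eta(\eta/6)^{k+1}/(k+1)!$. Suppose $T\ge T_0$ and*

$$n\le c\,n_0^{k+1}\qquad\text{or}\qquad nT\le c\,(n_0T_0)^{k+1}.$$

*Then there are a dimension $d$ and a shallow learner $\mathcal A$ with budget $(n_0,T_0)$ such that, for $\mu=\gamma_d$, every learner has some $F\in\mathcal F^T$ with*

$$\operatorname{Sal}_{\mathcal A}(F)\le\Delta+\eta\qquad\text{and}\qquad\mathbb E\|\hat F-F\|^2\ge\frac{1+k\Delta}{k+1}-\eta .$$

The best possible guarantee is therefore a staircase. It reaches $(1+k\Delta)/(k+1)$ when both sample sizes reach the $k$-th power, and it stays there until both reach the next power.

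**Theorem 4 (No efficient black box).** *Fix an integer $q\ge1$ and let $n_0\to\infty$. Set $n=n_0^q$, $d=n^3$, $\mu=\gamma_d$ and $T=T_0=1$. There is a random pair $(f,\mathcal A)$, with $f\in\mathcal F$ and $\operatorname{Sal}_{\mathcal A}(f)=o(1)$, for which the following holds. Any learner that receives $n$ examples and accesses $\mathcal A$ only through at most $\exp(n_0/(100\log n))$ calls has $\|\hat f-f\|^2>1/6$ with probability $1-o(1)$.*

For $q\ge7$, Theorem 2 achieves expected error $1/7+\eta$ on the same instances.

### 4.3 Relation with Other MTL Frameworks

**Lifting shallow models.** A *structure* is a set $\mathcal K$ of finite tuples from the unit ball of $\mathbb R^d$ that is closed under permuting and deleting entries. It has *$\alpha$ private and $\beta$ shared parameters*, with $1\le\alpha\le\beta$, if its tuples of length $m$ have an $\varepsilon$-net of size at most $(6/\varepsilon)^{\alpha m+\beta}$ for all $m$ and all $\varepsilon\in(0,1)$. Linear tasks with this structure can be learned once $n\gtrsim\alpha$ and $nT\gtrsim\beta$.

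**Corollary 2.** *If $n\ge C(k,\eta)\alpha^k$ and $nT\ge C(k,\eta)\beta^k$, then some learner has error at most $(1+k\Delta)/(k+1)+\eta$ on every $F\in\mathcal F^T$, where $\Delta=\mathbb E\operatorname{dist}(\nabla F(X),\mathcal K)^2$.*

| Saliency maps at each input | Shallow model | Sufficient $n$ | Sufficient $nT$ |
|---|---|---|---|
| At most $r\ge2$ distinct maps | Task clusters [14] | $C(\log r)^k$ | $C(rd)^k$ |
| Rank at most $r$ | Shared subspace [2] | $Cr^k$ | $C(rd)^k$ |
| Common support of size $r$ | Joint sparsity [16] | $Cr^k$ | $C(r\log(ed/r))^k$ |

*Table 1: Consequences of Corollary 2. The clusters, subspace or support are unknown and may change with the input.*

**Relation with deep MTL.** Let the tasks be 1-Lipschitz. Under hard parameter sharing, they factor differentiably through a common map into $\mathbb R^r$. Their saliency maps then have rank at most $r$. The second row of Table 1 applies with $\Delta=0$, without any bound on the complexity of the shared map.

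For SRDML, let $\omega$ be a weighted task graph with Laplacian eigenvalues $\lambda_1(\omega)\le\lambda_2(\omega)\le\cdots$. For $r<T$, the same row applies with

$$\Delta\le\mathbb E\ \inf_{\omega:\ \lambda_{r+1}(\omega)>0}\ \frac{\sum_{i<j}\omega_{ij}\,|\nabla f_i(X)-\nabla f_j(X)|^2}{T\,\lambda_{r+1}(\omega)} .\tag{3}$$

The numerator is the SRDML penalty with squared Euclidean distance. Since the infimum is inside the expectation, the guarantee uses the best graph separately at each input.

## 5 Conclusion

Every linear multi-task learner yields a nonlinear one when weights are replaced by saliency maps. Raising both sample sizes to the power $k$ gives error $(1+k\Delta)/(k+1)$, and this is optimal. For Gaussian inputs, smoothed saliency also captures every way in which tasks can be learned together, up to polynomial factors. We assumed a known input law, did not optimize the dependence of the constant on $k$, and did not analyze gradient descent on the SRDML objective. Efficient algorithms for particular structures remain open. By Theorem 4, they cannot come from a general black-box reduction.

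# Appendix

## A Theoretical Proof

### A.1 Preliminaries

We use standard facts about Hermite expansions [15]. Every $\varphi\in L^2(\gamma)$ is an orthogonal sum $\sum_j\varphi^{(j)}$. The part $\varphi^{(j)}$ is a polynomial with leading form $A^{(j)}[z,\dots,z]/\sqrt{j!}$, and $\varphi^{(j)}\mapsto A^{(j)}$ is an isometry onto the symmetric $j$-tensors. For vector-valued $\varphi$, the tensor has one additional free slot.

- **(H1)** If $\varphi$ is locally Lipschitz and $\nabla\varphi\in L^2$, the degree-$(j-1)$ tensor of $\nabla\varphi$ is $\sqrt j\,A^{(j)}$. Hence $\mathbb E|\nabla\varphi|^2=\sum_jj|A^{(j)}|^2$.
- **(H2)** For $\sigma\in[0,1]$, we have $\mathbb E_Z\varphi(\sigma z+\sqrt{1-\sigma^2}Z)=\sum_j\sigma^j\varphi^{(j)}(z)$.
- **(H3)** For $p\le1+e^{2s}$, we have $\|\mathsf U_s\varphi\|_{L^p}\le\|\varphi\|_{L^2}$. Polynomials of degree at most $j$ satisfy $\|\cdot\|_{L^4}\le3^{j/2}\|\cdot\|_{L^2}$. Minkowski's inequality extends the latter to vector values, and Hölder's inequality then gives $\|\varphi^{(j)}\|_{L^2}\le3^{j/2}\|\varphi\|_{L^{4/3}}$.

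By (H1) applied to $f\circ\Phi$, every $f\in\mathcal F$ has $\mathbb Ef^2\le2$. We write $[v]_B$ for the projection of a number or vector onto the ball of radius $B$. On tuples it acts entrywise.

**Lemma 1 (Running a learner on noise).** *Let $\theta\in(0,1)$. Suppose an estimator has mean squared error $\varrho$ for a fixed target when its data have law $P$, and $\mathrm{KL}(P\|P_0)\le\kappa$. Run it independently on $\lceil\theta^{-4}e^{(\kappa+1)/\theta}\rceil$ data sets drawn from $P_0$. With probability at least $1-\theta^4$, some output is within squared distance $\varrho/(1-\theta)$ of the target.*

*Proof.* Let $p$ and $p_0$ be the probabilities that one output is this close, under $P$ and $P_0$ respectively. Markov's inequality gives $p\ge\theta$. Data processing gives $\kappa\ge p\log(1/p_0)-\log2$, so $p_0\ge e^{-(\kappa+1)/\theta}$. All runs fail with probability at most $\exp(-\theta^{-4})\le\theta^4$. ∎

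**Lemma 2 (Selection).** *If $\mathcal L$ has at most $N$ tuples of functions bounded by $B$, then for every $F\in L^2(\mu)^T$ the estimator (1) satisfies*

$$\mathbb E\|\hat F-F\|^2\le\operatorname{dist}(F,\mathcal L)^2+8B\sqrt{\frac{2(1+\|F\|^2)\log(2N)}{nT}} .$$

*Proof.* The objective equals $\|\Psi-F\|^2-\|F\|^2-2Z_\Psi$, where $Z_\Psi$ is the centered average of the variables $y_{ti}\psi_t(x_{ti})$. The excess error is thus at most $4\max_\Psi|Z_\Psi|$. Symmetrization and the maximal inequality for Rademacher sums give

$$\mathbb E\max_\Psi|Z_\Psi|\le\frac{2B\sqrt{2\log(2N)}}{nT}\,\mathbb E\Big(\sum_{t,i} y_{ti}^2\Big)^{1/2}.$$

Jensen's inequality finishes the proof. ∎

The next lemma allows an arbitrary perturbation of the measurements and charges its square with coefficient exactly one. We need both features to iterate it.

**Lemma 3 (Stable decoding).** *Let $\mathcal C$ be a nonempty set of at most $N$ tuples of $T_0$ vectors, each vector of length at most $\Lambda$. For independent standard Gaussian vectors $g_{ai}$, with $a\le T_0$ and $i\le m$, put $\Gamma W=(\langle g_{ai},w_a\rangle)_{a,i}$. Give these arrays the root mean square norm. Let $\operatorname{Dec}(y)$ be the least-norm minimizer of $\|y-\Gamma V\|$ over $V\in\operatorname{conv}\mathcal C$. Suppose*

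$$\lambda^2:=\frac{1+\log(2N^2)/T_0}{m}\le\frac1{16}.$$

*Then for every fixed $W$,*

$$\mathbb E\sup_y\Big\{\|\operatorname{Dec}(y)-W\|^2-\|y-\Gamma W\|^2\Big\}\le\operatorname{dist}(W,\mathcal C)^2+8\lambda\Lambda(\Lambda+\|W\|).$$

*Proof.* Let $\hat W=\operatorname{Dec}(y)$ and $e=y-\Gamma W$, and let $V\in\mathcal C$ be nearest to $W$. Optimality over a convex set gives $\langle y-\Gamma\hat W,\Gamma(\hat W-V)\rangle\ge0$. Hence

$$\|\Gamma(W-V)\|^2\ge\|\Gamma(W-\hat W)\|^2+\|\Gamma(\hat W-V)\|^2-2\langle e,\Gamma(\hat W-V)\rangle\ge\|\Gamma(W-\hat W)\|^2-\|e\|^2 .$$

Put $\delta(U,U')=\langle\Gamma U,\Gamma U'\rangle-\langle U,U'\rangle$. When we remove $\Gamma$ from this inequality, the term $\delta(W,W)$ cancels. By bilinearity, the remaining terms are controlled by their values on $\mathcal C$:

$$\|\hat W-W\|^2-\|e\|^2\le\|W-V\|^2+2\max_{U,U'\in\mathcal C}|\delta(U,U')|+4\max_{U\in\mathcal C}|\delta(W,U)| .\tag{4}$$

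The right side does not depend on $y$.

The variable $\delta(U,U')/\Lambda^2$ is an average of $mT_0$ independent terms. Each has the form $b_1(\zeta_1^2-1)+b_2(\zeta_2^2-1)$, with independent standard normals $\zeta_1,\zeta_2$ and $|b_1|+|b_2|\le1$. Its log moment generating function at $\pm\lambda$ is at most $2\lambda^2$. So the first maximum in (4) has expectation at most

$$\Lambda^2\Big(\frac{\log(2N^2)}{\lambda mT_0}+2\lambda\Big)\le3\lambda\Lambda^2 .$$

For the second maximum, write $g_{ai}=\zeta_{ai}w_a/|w_a|+g_{ai}^\perp$, omitting indices with $w_a=0$. Then

$$\delta(W,U)=\frac1{mT_0}\sum_{a,i}(\zeta_{ai}^2-1)\langle w_a,u_a\rangle+\frac1{mT_0}\sum_{a,i}|w_a|\,\zeta_{ai}\langle g_{ai}^\perp,u_a\rangle .$$

Uniformly in $U$, the first term has absolute value at most $\frac\Lambda{T_0}\sum_a|w_a|\,\big|\frac1m\sum_i(\zeta_{ai}^2-1)\big|$. This has mean at most $\Lambda\|W\|\sqrt{2/m}$. Given the $\zeta_{ai}$, the second term is centered Gaussian with variance at most $\Lambda^2(mT_0)^{-2}\sum_{a,i}|w_a|^2\zeta_{ai}^2$. Its largest absolute value over $\mathcal C$ therefore has mean at most $\Lambda\|W\|\sqrt{2\log(2N)/(mT_0)}$. These two bounds sum to at most $2\lambda\Lambda\|W\|$. Substituting in (4) proves the lemma. ∎

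### A.2 Proof of Proposition 1 and Theorem 2

Fix $\theta\in(0,1/(2k)]$. The notation $O(\cdot)$ hides factors depending only on $k$. The letter $K$ denotes changing constants that depend only on $k$ and $\theta$ and are at most polynomial in $1/\theta$.

Let $\bar f_t=f_t\circ\Phi$, with Hermite tensors $A_t^{(j)}$, and write $A^{(j)}=(A_t^{(j)})_{t\le T}$. Almost everywhere, $\nabla\bar f_t(z)=\Phi'(z)^\top\nabla f_t(\Phi(z))$ and $\|\Phi'(z)\|_{\rm op}\le1$. Therefore

$$\sum_jj\,|A_t^{(j)}|^2\le1\qquad\text{for every }t.\tag{5}$$

Every list and decoder below is constructed without reference to $F$. In the error estimates of Steps 1–4 we assume $\operatorname{Sal}:=\operatorname{Sal}_{\mathcal A}(F)\le1$. Step 5 also covers the other case.

**Step 1: A list for the gradients at each point.** Set $B=\theta^{-2}$. The shallow data generated by $W$ have divergence $n_0T_0\|W\|^2/2$ from the data generated by $0$. Let a seed $\tau$ contain the pure-noise data sets and internal randomness needed for Lemma 1 with $\kappa=n_0T_0B^2/2$.

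Run $\mathcal A$ on these data sets with side information $(\Phi(z),S)$. For each output $V^\circ$, put $\Phi'(z)^\top[V^\circ]_B$ into a list $\mathcal C(z,S,\tau)$. Add the zero tuple. The list has logarithmic size at most $Kn_0T_0$, and its vectors have length at most $B$.

Let $W=\nabla F_S(\Phi(z))$. Call $(z,S,\tau)$ *successful* if $\|W\|\le B$ and some output satisfies

$$\|V^\circ-W\|^2\le\operatorname{err}_{\mathcal A}(W;\Phi(z),S)/(1-\theta).$$

In that case take the first such output and set

$$V=\Phi'^\top[V^\circ]_B,\qquad E=\Phi'^\top\big([W]_B-[V^\circ]_B\big),\qquad R=\Phi'^\top\big(W-[W]_B\big).$$

Otherwise set $V=E=0$ and $R=\Phi'^\top W$. In both cases

$$\nabla\bar F_S(z)=V+E+R,\qquad V\in\mathcal C(z,S,\tau).\tag{6}$$

For fixed $(S,\tau)$, expand these functions of $z$ in Hermite polynomials. Put $e_j=\mathbb E\|E^{(j-1)}\|^2$, averaging over $z$, $S$ and $\tau$. Projection onto a ball is a contraction, so

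$$\sum_{j\ge1}e_j=\mathbb E\|E\|^2\le\frac{\operatorname{Sal}}{1-\theta}\le\operatorname{Sal}+2\theta .\tag{7}$$

Next, $|R_a|\le|w_a|\mathbf 1_{\Omega_a}$, where $\Omega_a$ is the event that success fails or $|w_a|>B$. Markov's inequality and Lemma 1 give $\mathbb P(\Omega_a)\le3\theta^4$. For fixed $(S,\tau)$, Hölder's inequality gives $\|R_a\|_{L^{4/3}}\le\mathbb P_z(\Omega_a)^{1/4}$. By (H3) and Jensen's inequality,

$$\mathbb E\|R^{(l)}\|^2\le3^l\sqrt3\,\theta^2 .\tag{8}$$

**Step 2: A list for the fibers of each tensor.** Fix $j\in\{1,\dots,k\}$ and put $l=j-1$. Let $\mathbf z=(z_1,\dots,z_l)$ be independent standard Gaussian vectors. For a vector-valued $\varphi$, let $\mathsf D\varphi(\mathbf z)$ be its degree-$l$ tensor evaluated at $z_1,\dots,z_l$. Then $\|\mathsf D\varphi\|_{L^2}=\|\varphi^{(l)}\|_{L^2}$, and (H1) gives

$$\mathsf D(\nabla\bar F_S)(\mathbf z)=\sqrt j\,A_S^{(j)}[\,\cdot\,,\mathbf z].$$

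We approximate $\mathsf DV$ by an average of values of $V$. With $\rho=\theta^3$ and independent uniform signs $\epsilon_i$, define

$$\tilde{\mathsf D}V(\mathbf z)=\frac1{\rho^l\sqrt{l!}}\ \mathbb E_{\epsilon,Z}\Big[\epsilon_1\cdots\epsilon_l\ V\Big(\rho\sum_i\epsilon_iz_i+\sqrt{1-l\rho^2}\,Z\Big)\Big].\tag{9}$$

For $l=0$ this equals $\mathsf DV$. For $l\ge1$, (H2) shows that the average over $Z$ is

$$\sum_q(\rho\sqrt l)^q\,V^{(q)}\Big(\sum_i\epsilon_iz_i/\sqrt l\Big).$$

Averaging against $\epsilon_1\cdots\epsilon_l$ annihilates polynomials of degree below $l$. By polarization of its leading form, the term $q=l$ contributes exactly $\mathsf DV$ to (9). The terms $q>l$ together contribute $L^2$ norm at most $\rho^{-l}(\rho\sqrt l)^{l+1}B=O(\theta)$.

Now replace the expectation in (9) by an average over $M$ independent draws of $(\epsilon,Z)$, and append these draws to $\tau$. Including the prefactor, the vectors being averaged have length at most $\Lambda=B\rho^{-l}$. So $M=\lceil\Lambda^2/\theta^2\rceil$ gives mean squared error at most $\theta^2$.

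Each of the $M$ sampled values of $V$ belongs to a list from Step 1. Let $\mathcal C_j(\mathbf z,S,\tau)$ consist of all averages obtainable by choosing one element from each of these lists, with the same signs and prefactor, divided by $\sqrt j$. Then $\log|\mathcal C_j|\le Kn_0T_0$, and its vectors have length at most $\Lambda\le K$. By (6), (8) and the triangle inequality,

$$\mathbb E\operatorname{dist}\big(A^{(j)}_S[\,\cdot\,,\mathbf z],\ \mathcal C_j(\mathbf z,S,\tau)\big)^2\le\frac{(\sqrt{e_j}+O(\theta))^2}{j}=\frac{e_j}j+O(\theta).\tag{10}$$

**Step 3: Decoding a grid of tasks.** Choose $m\le Kn_0$ so that Lemma 3 applies to all the lists $\mathcal C_j$ and $8\lambda\Lambda(\Lambda+1)\le\theta$.

Identify the task indices with $\mathbb Z/T\mathbb Z$. Draw independent uniform injections $\pi_1,\dots,\pi_j:\{1,\dots,T_0\}\to\mathbb Z/T\mathbb Z$. Label each grid point $u\in\{1,\dots,T_0\}^j$ by the task

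$$t(u)=\pi_1(u_1)+\dots+\pi_j(u_j).$$

The labels on any axis-parallel line form a uniform tuple of $T_0$ distinct tasks.

Draw independent standard Gaussian vectors $g^p_{ai}$ for $p\le j$, $a\le T_0$ and $i\le m$. For $0\le p\le j$, define

$$Y_p(u;\,i_1,\dots,i_p;\,z_{p+1},\dots,z_j)=A^{(j)}_{t(u)}\big[g^1_{u_1i_1},\dots,g^p_{u_pi_p},z_{p+1},\dots,z_j\big].$$

The norm of such an array is the root mean square over its discrete indices and over Gaussian $z_{p+1},\dots,z_j$. The array $Y_0$ determines the tensors on the grid, while $Y_j$ consists of only $(mT_0)^j$ numbers.

Fix a $\theta$-net, containing $0$, of the ball of radius $1/\theta$ in the space of arrays $Y_j$. It can be chosen with at most $(3/\theta^2)^{(mT_0)^j}$ points. Let $\hat Y_j$ be the net point nearest to $Y_j$. By (H3) and Jensen's inequality, $\mathbb E\|Y_j\|^4\le9^j$. Hence

$$\mathbb E\|\hat Y_j-Y_j\|^2\le\theta^2+\theta^2\,\mathbb E\|Y_j\|^4=O(\theta^2).$$

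We construct $\hat Y_{p-1}$ from $\hat Y_p$ for $p=j,\dots,1$. Fix a *context*, consisting of all coordinates of $u$ except $u_p$, the indices $i_1,\dots,i_{p-1}$, and the vectors $z_{p+1},\dots,z_j$. The context determines a line of the grid, with label tuple $S$. It also determines

$$\mathbf z=\big(g^1_{u_1i_1},\dots,g^{p-1}_{u_{p-1}i_{p-1}},z_{p+1},\dots,z_j\big),$$

which is common to all tasks on that line. Put $W=A^{(j)}_S[\,\cdot\,,\mathbf z]$, and let $\Gamma^p$ be the map of Lemma 3 built from the $g^p_{ai}$. Because the tensors are symmetric, within this context

$$Y_p=\Gamma^pW,\qquad Y_{p-1}=\langle w_{u_p},z_p\rangle .$$

Apply the decoder for $\Gamma^p$ and $\mathcal C_j(\mathbf z,S,\tau)$ to the restriction of $\hat Y_p$ to the context. Call the result $\hat W$, and set $\hat Y_{p-1}=\langle\hat w_{u_p},z_p\rangle$. Averaged over $u_p$ and $z_p$, its squared error is $\|\hat W-W\|^2$.

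In a random context, $(\mathbf z,S,\tau)$ has the law used in (10) and is independent of $\Gamma^p$. Also $\mathbb E\|W\|\le1$ by (5). The array $\hat Y_p$ does depend on $\Gamma^p$, but the supremum over $y$ in Lemma 3 allows this. Conditioning on $(\mathbf z,S,\tau)$ and applying the lemma and (10), we obtain

$$\mathbb E\|\hat Y_{p-1}-Y_{p-1}\|^2\le\mathbb E\|\hat Y_p-Y_p\|^2+\frac{e_j}j+O(\theta).$$

After $j$ rounds, $\mathbb E\|\hat Y_0-Y_0\|^2\le e_j+O(\theta)$.

Project each $\hat Y_0(u;\cdot)$, in $L^2$, onto the closed convex set of symmetric multilinear forms of norm at most one. This set contains $Y_0(u;\cdot)$. We obtain symmetric tensors $\hat A_u$ with $|\hat A_u|\le1$ and

$$\mathbb E\ T_0^{-j}\sum_u|\hat A_u-A^{(j)}_{t(u)}|^2\le e_j+O(\theta).\tag{11}$$

These tensors depend on $F$ only through the net point $\hat Y_j$.

**Step 4: Covering all tasks.** Repeat Step 3 independently on $M'=\lceil\theta^{-2}\max(1,T/T_0^j)\rceil$ grids. Let $N_t$ count the grid points labelled $t$. Its mean is $\bar N=M'T_0^j/T$.

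Two distinct points of one grid both receive label $t$ with probability at most $1/(T(T-1))\le2/T^2$. To see this, choose a coordinate where they differ and condition on the other injections. It follows that

$$\operatorname{Var}(N_t/\bar N)\le\frac1{\bar N}+\frac1{M'}\le2\theta^2 .$$

Let $\tilde A_t$ be the average of the estimates labelled $t$, or zero if there are none. By convexity and $|\tilde A_t-A_t^{(j)}|\le2$,

$$|\tilde A_t-A_t^{(j)}|^2\le\frac1{\bar N}\sum_{u\text{ labelled }t}|\hat A_u-A_t^{(j)}|^2+4\,|1-N_t/\bar N| ,$$

where the sum runs over all grids. Averaging over $t$ and using (11) gives $\mathbb E\|\tilde A-A^{(j)}\|^2\le e_j+O(\theta)$.

Let $\mathcal L_j$ contain the zero tuple and the tuples $\tilde A$ produced by all choices of the $M'$ net points. Then

$$\log|\mathcal L_j|\le1+M'(mT_0)^j\log(3/\theta^2)\le K\big(Tn_0^j+(n_0T_0)^j\big).$$

**Step 5: Assembly.** Put $\varepsilon=\sum_{j=1}^k\mathbb E\operatorname{dist}(A^{(j)},\mathcal L_j)^2$. Each list contains zero, so

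$$\varepsilon\le\sum_{j=1}^k\|A^{(j)}\|^2\le1 .$$

If $\operatorname{Sal}\le1$, then Step 4 and (7) give $\varepsilon\le\operatorname{Sal}+O(\theta)$. If $\operatorname{Sal}>1$, this holds trivially. By (5),

$$\sum_{j>k}\|A^{(j)}\|^2\le\frac{1-\sum_{j=1}^k\|A^{(j)}\|^2}{k+1}\le\frac{1-\varepsilon}{k+1}.$$

Form all tuples of polynomials of degree at most $k$ whose means lie in $\theta\mathbb Z\cap[-1,1]$ and whose degree-$j$ tensors come from $\mathcal L_j$. This list has logarithmic size at most $K(Tn_0^k+(n_0T_0)^k)$. Its expected squared distance from $\bar F$ is at most

$$\theta^2+\varepsilon+\frac{1-\varepsilon}{k+1}\le\frac{1+k\operatorname{Sal}}{k+1}+O(\theta).$$

By (H3), each of these polynomials has fourth moment $O(1)$. Clipping it at $1/\theta$ therefore moves it by $O(\theta)$ in $L^2$. Finally, replace each clipped polynomial by its conditional expectation given $\Phi(Z)=x$. The result is a function of $x$ bounded by $1/\theta$, and its distance to $f_t$ has not increased. Taking $\theta$ to be a small multiple of $\eta$, depending on $k$, proves Proposition 1.

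For Theorem 2, apply Proposition 1 with $\eta/2$ and then Lemma 2. The hypotheses give $\log|\mathcal L|/(nT)\le2C_1/C$ and $nT\ge C$. For large $C$, the selection error is at most $\eta/2$. ∎

### A.3 Proof of Theorem 1

**First inequality.** Take a nearly minimax shallow learner $\mathcal A$ with budget $(n,T)$, and build the list $\mathcal L$ of Proposition 1 for $T^k$ tasks. The operator $\mathsf U_s$ preserves $\mathcal F$. Any $T$ distinct tasks are independent draws from the environment. So $\mathbb E\operatorname{Sal}_{\mathcal A}(\mathsf U_sF)$ is the expected shallow error of $\mathcal A$ in that environment.

Since $(1-e^{-sj})^2\le sj$, facts (H1) and (H2) give $\|F-\mathsf U_sF\|^2\le s$. Thus

$$\operatorname{dist}(F,\mathcal L)^2\le2\operatorname{dist}(\mathsf U_sF,\mathcal L)^2+2s .$$

Apply Proposition 1 to $\mathsf U_sF$ with accuracy $\eta/4$, and then Lemma 2 with $C$ large.

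**Second inequality.** Take a nearly minimax deep learner, with error $\varrho(F)$ on $F$. Its data have divergence $nT\|F\|^2/2\le nT$ from the data generated by $F=0$. Apply Lemma 1 with $\theta\le1/2$ and add the zero tuple. This gives a random list $\mathcal L$, independent of $F$, with

$$\log|\mathcal L|\le C_\theta\, nT,\qquad\mathbb E\operatorname{dist}(F,\mathcal L)^2\le2\varrho(F)+2\theta^4 .$$

Since $je^{-2sj}\le1/(2s)$, every $\varphi\in L^2$ satisfies $\|\nabla\mathsf U_s\varphi\|_{L^2}^2\le\|\varphi\|_{L^2}^2/(2s)$. So the list $\{\nabla\mathsf U_s\Psi(X):\Psi\in\mathcal L\}$ has expected squared distance at most $(\varrho(F)+\theta^4)/s$ from $W=\nabla\mathsf U_sF(X)$.

The shallow learner knows $X$ and can form this list. It views each vector as a linear function, clips that function at $B$, and applies Lemma 2 with input law $\gamma_d$. It then projects the result onto the linear functions, which does not increase the error.

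For real $v$ and $\zeta$, we have $([v]_B-\zeta)^2\le(v-\zeta)^2+\zeta^2\mathbf 1\{|\zeta|>B\}$. Take $\zeta=\langle g,w_t\rangle$ with $g\sim\gamma_d$, and let $p=\min(4,1+e^{2s})>2$. Since $|\nabla\mathsf U_sf|\le\mathsf U_s|\nabla f|$, fact (H3) gives $\mathbb E|\zeta|^p\le3$. Clipping therefore costs at most $3B^{2-p}$.

With $C'n$ examples per task, the total expected error is at most

$$\frac{\mathbb E\varrho(F)+\theta^4}s+3B^{2-p}+16B\sqrt{\frac{C_\theta+1}{C'}} .$$

Choose $\theta$, then $B$, then $C'$. ∎

### A.4 Proof of Theorem 3

Let $(a,b)=(n_0,n)$ in the first case and $(a,b)=(n_0T_0,nT)$ in the second. Then $1\le b\le ca^{k+1}$, which forces $a\ge6/\eta$. Put $r=\lfloor\eta a/3\rfloor\ge\eta a/6$ and $d=r+\lceil b/\eta\rceil$. Write $x=(x',x'')$ with $x'\in\mathbb R^r$.

Let $\mathcal V_1$ be the Hermite space of degree $k+1$ in $x'$, and let $\mathcal V_2$ be the space of linear functions of $x''$. Both have dimension at least $b/\eta$, because $\dim\mathcal V_1\ge r^{k+1}/(k+1)!$. Draw $p_t$ and $v_t$ independently and uniformly from the unit spheres of $\mathcal V_1$ and $\mathcal V_2$, and set

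$$f_t=\sqrt{\tfrac{1-\Delta}{k+1}}\ p_t+\sqrt\Delta\ v_t .$$

In the first case the tasks are drawn independently. In the second they all equal one draw. Each has mean zero and $\mathbb E|\nabla f_t|^2=1$.

The learner $\mathcal A$ estimates the first $r$ coordinates $w'$ of $w$ by averaging $yg'$ over $a$ examples, where $g'$ denotes the first $r$ coordinates of $g$. It uses the task's own examples in the first case and the pooled examples in the second. It sets the other coordinates to zero. Since $\mathbb E|yg'-w'|^2=r(|w|^2+1)+|w'|^2$, every such $F$ satisfies

$$\operatorname{Sal}_{\mathcal A}(F)\le\Delta+\frac{2r+1}a\le\Delta+\eta .$$

Now condition on the inputs of the deep problem. Each drawn pair $(p_t,v_t)$ is evaluated at $b$ inputs. Let $Q_i$ be the projection onto the functions in $\mathcal V_i$ that vanish at those inputs. Its range has codimension at most $b$. The reflection

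$$(p_t,v_t)\mapsto(p_t-2Q_1p_t,\ v_t-2Q_2v_t)$$

preserves both the prior and the data. Write $f_t^*$ for the reflected task. Any learner has the same expected error against $f_t$ and $f_t^*$, so

$$\mathbb E|\hat f_t-f_t|^2\ge\tfrac14\,\mathbb E|f_t-f_t^*|^2=\tfrac{1-\Delta}{k+1}\,\mathbb E|Q_1p_t|^2+\Delta\,\mathbb E|Q_2v_t|^2\ge(1-\eta)\,\frac{1+k\Delta}{k+1}.$$

Average over $t$, and choose an $F$ whose error is at least the prior average. ∎

### A.5 Proof of Theorem 4

Let $v$ be uniform on the unit sphere and let $f_v(x)=|\langle v,x\rangle|$, whose gradient is $\pm v$. The learner $\mathcal A_v$ computes $\bar g=n_0^{-1}\sum_iy_ig_i$. It returns $\operatorname{sign}(\langle\bar g,v\rangle)\,v$ if

$$|\langle\bar g,v\rangle|>\tfrac12\sqrt{n_0/d}\ |\bar g| ,\tag{12}$$

and returns $0$ otherwise. On data generated by $\pm v$, we have $\langle\bar g,v\rangle\to\pm1$ and $n_0|\bar g|^2/d\to2$ in probability. Its squared error never exceeds $4$, so $\operatorname{Sal}_{\mathcal A_v}(f_v)=o(1)$.

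Apply Gram–Schmidt to the training inputs $x_1,\dots,x_n$ and complete the result to an orthonormal basis $o_1,\dots,o_d$. Then

$$\mathbb E|x_i-\sqrt d\,o_i|^2=(i-1)+\mathbb E(\chi_{d-i+1}-\sqrt d)^2\le n+2 .$$

Generate the labels from $f_v(\sqrt d\,o_i)$ instead of $f_v(x_i)$. The two joint laws of $v$ and the data have divergence at most $n(n+2)/(2d)=o(1)$. By Pinsker's inequality, it suffices to analyze the modified law.

Condition on the inputs, the noise, the learner's randomness and the magnitudes $|\langle v,o_i\rangle|$. The data are now fixed, while the signs of the $\langle v,o_i\rangle$ remain independent and uniform. With probability at least $1-2/d$, every squared magnitude is at most $4(\log d)/d$. Assume that this holds.

Run the learner with every call answered by $0$. This fixes its queries and its output $\hat f$. By Hoeffding's inequality, each query satisfies (12) with probability at most $2\exp(-n_0/(96\log n))$. By a union bound, the true run coincides with this run with probability $1-o(1)$.

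Let $v'$ have the same magnitudes as $v$ and fresh signs. Then $\mathbb E\langle v,v'\rangle^2\le4(\log d)/d$, so $\|f_v-f_{v'}\|^2\to2-4/\pi>2/3$ in probability. The triangle inequality gives

$$\mathbb P\big(\|\hat f-f_v\|^2\le\tfrac16\big)^2\le\mathbb P\big(\|f_v-f_{v'}\|^2\le\tfrac23\big)=o(1),$$

uniformly over the conditioning. ∎

### A.6 Proof of the Corollaries and of Section 4.3

**Corollary 1.** Each $\mu_h$ satisfies Assumption 1. Build the list of Proposition 1 for $\mu_h$ with accuracy $\eta^2$, and compose its members with $h$. Minimize the empirical loss over the union of these lists. If the union has at most $N$ members, Hoeffding's lemma bounds the expected excess loss over its best member by $\sqrt{2\log(2N)/(nT)}$. The Lipschitz property gives $\mathcal E(\Psi\circ h)\le\mathcal E(F\circ h)+\|\Psi-F\|$, with the norm taken under $\mu_h$. Proposition 1 and Jensen's inequality finish the proof. ∎

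**Corollary 2.** Put $T_0=\min(T,\lceil\beta/\alpha\rceil)$. Take an $\varepsilon$-net of the length-$T_0$ tuples of $\mathcal K$, with entries in the unit ball. View these entries as linear functions and clip them at $B$, which moves each by at most $2/B$ in $L^2(\gamma_d)$. Let $\mathcal A$ select from this list by Lemma 2 and project onto the linear functions.

Closure under permutation and deletion gives $\mathbb E\operatorname{dist}(\nabla F_S(X),\mathcal K)^2\le\Delta$. Choose $\varepsilon$, $B$ and $C_\eta\ge1$ in terms of $\eta$, and set $n_0=\lceil C_\eta(\alpha+\beta/T_0)\rceil$. Lemma 2 then gives $\operatorname{Sal}_{\mathcal A}(F)\le\Delta+\eta/2$. Moreover,

$$n_0T_0\le6C_\eta\beta,\qquad n_0\le4C_\eta\max(\alpha,\beta/T).$$

Since $(\beta/T)^k\le\beta^k/T$, the hypotheses of Theorem 2 hold with accuracy $\eta/2$. ∎

**Table 1.** For clusters, cover the $r$ centers and list the assignments. This gives $(\alpha,\beta)=(\log_2r,\ rd)$. For rank $r$, write $w_t=Qu_t$ with $Q\in\mathbb R^{d\times r}$, $\|Q\|_{\rm op}\le1$ and $|u_t|\le1$. Covering each factor at scale $\varepsilon/2$ gives $(r,\ rd)$. For a common support, list the supports and cover each vector, which gives $(r,\ r\log(ed/r))$. ∎

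**Inequality (3).** Let $J$ be the $T\times d$ matrix of saliency maps at an input, and let $L_\omega$ be the graph Laplacian. The numerator in (3) equals $\operatorname{tr}(J^\top L_\omega J)$. Projecting the columns of $J$ onto the first $r$ eigenvectors of $L_\omega$ gives a matrix of rank at most $r$, with squared Frobenius error at most $\operatorname{tr}(J^\top L_\omega J)/\lambda_{r+1}(\omega)$. The truncated singular value decomposition does at least as well. Its rows are orthogonal projections of the rows of $J$, so they lie in the unit ball. Dividing by $T$ and taking expectations proves (3). ∎
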